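\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm,booktabs,natbib,setspace}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{{\bf E}}
\newcommand{\prob}{{\bf P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\bm{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\let\emptyset\varnothing

\title{\sc Designing Spatial Treatments in Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

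\begin{abstract}
Spatial treatments placed near one another contaminate each other's effects. As a result, an experiment that measures outcomes once on a region of volume $V$ cannot estimate the effect of an isolated intervention at the parametric rate. We study experiments run in $K$ waves, with potential outcomes fixed over time. We determine the minimax exponent of the mean squared error over all designs and all estimators, for every $K$, dimension $d$, and spillover decay rate $\gamma$. The error is $V^{-\alpha_K+o(1)}$, where $\alpha_K$ solves an explicit second-order recursion, and adapting later waves to earlier outcomes does not improve it. The exponent reaches one after finitely many waves if and only if $\gamma>d/2$. For $\gamma>d$, we give a two-wave design that never removes a treatment, does not use $\gamma$, and yields an exactly unbiased, $\sqrt V$-consistent, asymptotically normal estimator. No two-wave design attains this rate when $\gamma<d$.

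\bigskip
\noindent{\sc JEL Codes}: C14, C21, C93

\noindent{\sc Keywords}: experimental design, spatial treatments, interference, staggered roll-out, minimax rates
\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}
%----------------------------------------------------------------------

A transit stop, a police patrol, or a fishing reserve changes outcomes in its surroundings, and the change fades with distance without ending at any known point. Interventions of this kind are called {\em spatial treatments} \citep{pollmann,wang}. An agency considering one wants to know what a single site would do on its own. An experiment needs many sites to average out local differences, but then the surroundings of each site also respond to the others.

\cite{fl} formalize this problem. They let spillovers decay like distance to the power $-\gamma$ in a $d$-dimensional region of volume $V$, and they target the average ``uncontaminated'' effect of one site. Write $\kappa=2\gamma/d$. Their Mat\'ern design attains a squared error of order $V^{-\kappa/(1+\kappa)}$, and they show that no design improves on this with a linear estimator. Three conclusions follow from their analysis. The parametric rate is out of reach, a larger budget of sites eventually stops helping, and the analyst must commit to a value of $\gamma$ before the experiment begins.

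We show that all three conclusions depend on outcomes being measured only once. We keep their model and estimand but let the experiment proceed in $K$ waves, with outcomes recorded after each. Averaging $K$ repetitions of their experiment would only change a constant. The gain comes from seeing the same site at two degrees of isolation, because the difference measures contamination directly.

Our main result, Theorem \ref{tminimax}, is that the minimax mean squared error over all $K$-wave designs and all estimators is $V^{-\alpha_K+o(1)}$, where
\begin{equation}\label{rec0}
 \alpha_0=0,\qquad \alpha_1=\frac{\kappa}{1+\kappa},\qquad
 \frac1{\alpha_K}=1+\frac{2-\alpha_{K-1}}{2}\Big(\frac1\kappa-\frac1{2-\alpha_{K-2}}\Big)_+ .
\end{equation}
The recursion has order two because measuring contamination requires clearing ground around a site in two waves, and the cleared ground must itself be studied with the waves that remain. In the plane, the exponent equals one with two waves when $\gamma\ge2$, with three when $\gamma\ge\sqrt2$, and with some finite number exactly when $\gamma>1$.

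The design that attains \eqref{rec0} is elaborate and removes treatments between waves. For $\gamma>d$ we also propose a simple one, suited to permanent treatments: install some sites, measure, install the rest, and measure again. Its estimator is unbiased whatever the spillovers, has variance of order $1/V$, and is asymptotically normal. Neither the design nor the estimator uses $\gamma$.

\cite{leung} and \cite{fn} derive single-wave rates for global effects under spatial interference. \cite{khs} and \cite{ka} study minimax risk over all designs and estimators for single-wave network experiments. The closest work on repeated measurement is \cite{yu} and \cite{cortez}. They use roll-outs with time-invariant potential outcomes to estimate the effect of treating everyone, assuming that outcomes are linear or low-degree polynomials in the treatments. \cite{boyarsky} use roll-outs to select among interference models. We impose no functional form, and our estimand is not revealed by any one assignment.

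Several of our tools are borrowed. Estimating a telescoping sum with fewer observations for its smaller terms is the idea of multilevel Monte Carlo \citep{heinrich,giles}, and drawing the level at random to remove all bias follows \cite{rhee}. In those settings, samples at different levels are generated separately. Here they compete for the same ground and contaminate each other, which is what produces \eqref{rec0}. Theorem \ref{tmono} is a spatial form of multi-phase sampling \citep{neyman}, and our central limit theorem uses localization in the spirit of \cite{py}.

%----------------------------------------------------------------------
\section{Setup}
%----------------------------------------------------------------------

Sites lie in $\Reg=\lambda\Reg_0$, where $\Reg_0\subset\R^d$ is a fixed compact set with nonempty interior. We write $V=\lambda^d$ and let $V\to\infty$. Units are distributed according to a known measure $\eta$. The unit at $x$ has a non-random outcome $Y_x(S)$, jointly measurable in $(x,S)$, when the finite set $S\subseteq\Reg$ is treated. Let $B(x,r)$ be the closed ball of radius $r$ about $x$.

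\begin{assump}[Spillovers]\label{aspill}
If $S\cap B(x,r)=S'\cap B(x,r)$, then $\abs{Y_x(S)-Y_x(S')}\le c\,r^{-\gamma}$.
\end{assump}

\begin{assump}[Bounded Response]\label{abound}
$\abs{Y_x(S)}\le M$ for all $x$ and $S$.
\end{assump}

\noindent The constants $c,\gamma,M>0$ do not depend on $V$. Assumption \ref{aspill} is that of \cite{fl}. They state boundedness in an integrated form, and our upper bounds use only the consequence that $\mu$ below is bounded.

\subsection{Causal Estimand}

Fix a bounded interval $\Delta\subseteq[0,\bar\Delta]$ and let $A(s)=\{x\colon\norm{x-s}\in\Delta\}$. Define
\[
 \mu(s,S)=\frac{1}{\eta(A(s))}\int_{A(s)}Y_x(S)\dd\eta,\qquad
 \tau(s)=\mu(s,\{s\})-\mu(s,\emptyset),\qquad
 \theta_0=\int\tau\dd F .
\]

\begin{assump}[Density]\label{adens}
$F$ has density $V^{-1}f(\cdot/\lambda)$, where $f$ is bounded and bounded away from zero on $\Reg_0$ and vanishes elsewhere. Also $0<\eta(A(s))<\infty$ for all $s\in\Reg$.
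\end{assump}

We write $\lesssim$ for inequality up to a constant that does not depend on $V$, the number of sites, or the potential outcomes. If $x\in A(s)$ and $r\ge2\bar\Delta$, then $B(x,r/2)\subseteq B(s,r)$. Assumptions \ref{aspill} and \ref{abound} therefore give
\begin{equation}\label{decay}
 \abs{\mu(s,S)-\mu(s,S')}\lesssim \max\{r,1\}^{-\gamma}\quad\text{whenever } S\cap B(s,r)=S'\cap B(s,r).
\end{equation}

\subsection{Design}\label{sdesign}

A {\em $K$-wave design} is a joint distribution of finite sets $\bm S_1,\dots,\bm S_K\subseteq\Reg$. The analyst observes $Y_x(\bm S_t)$ for all $x$ and $t$, along with the random numbers used to draw the design. An estimator is any measurable function of these data. The design is {\em monotone} if $\bm S_1\subseteq\dots\subseteq\bm S_K$. A {\em sequential} design may also use the outcomes of earlier waves to choose $\bm S_t$. The same functions $Y_x(\cdot)$ apply in every wave, a restriction we return to in Section \ref{spractice}.

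Our two-wave design is as follows. Choose $n\in[1,V]$ and set $r=(V/n)^{1/d}$. Draw proto-sites $\{X_i\}$ from a Poisson process with intensity $nF$. Independently give each a treatment $D_i\sim\mathrm{Ber}(p)$, for fixed $p\in(0,1)$, and a {\em rank} $L_i\in\{0,1,\dots\}$ with
\[
 \prob(L_i=l)=\pi_l\propto(l+1)^{-2}2^{-ld}.
\]
The rank determines an exclusion radius for each wave,
\[
 R_{i1}=2^{\lceil L_i/2\rceil}r,\qquad R_{i2}=2^{\lfloor L_i/2\rfloor}r .
\]
A proto-site is available in a wave if no other proto-site excludes it:
\[
 \M_t=\{i\colon\norm{X_i-X_j}>R_{jt}\ \ \forall j\ne i\},\qquad
 \bm S_t=\{X_i\colon i\in\M_t,\ D_i=1\}.
\]
The radii never grow, so the design is monotone.

\subsection{Estimators}

A proto-site at $x$ belongs to $\M_1$ with probability $\rho(x)=\exp\{-n\sum_l\pi_lF(B(x,2^{\lceil l/2\rceil}r))\}$, whatever its own rank. Our estimator is $\hat\theta=n^{-1}\sum_iZ_i$, where
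\[
 Z_i=\frac{\ind\{i\in\M_1\}}{\rho(X_i)}\Big(\frac{D_i}{p}-\frac{1-D_i}{1-p}\Big)\frac{(-1)^{L_i}}{\pi_{L_i}}\Big(\mu(X_i,\bm S_2)-\ind\{L_i\ge1\}\mu(X_i,\bm S_1)\Big).
\]
To see the idea, let $m_t(j)$ be the mean effect in wave $t$ of a site that clears a ball of radius $2^jr$. Ranks $0,1,2,3,\dots$ estimate the successive terms of
\begin{equation}\label{zigzag}
 m_2(0)+[m_1(1)-m_2(0)]+[m_2(1)-m_1(1)]+[m_1(2)-m_2(1)]+\cdots=\theta_0 .
\end{equation}
Odd ranks double the radius by stepping back to the first wave. Even ranks return to the second wave at the same radius. In this way two nested waves support arbitrarily many levels.

For the variance, partition $\R^d$ into cubes $Q$ of side $h_nr$, for an integer $h_n$, and set
\[
 \hat\sigma^2=\sum_Q\Big(\frac1n\sum_{i\colon X_i\in Q}Z_i-F(Q)\hat\theta\Big)^2 .
\]

%----------------------------------------------------------------------
\section{Asymptotic Theory}
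%----------------------------------------------------------------------

Throughout, $K$ is fixed, and $\eta$ and the potential outcomes may change with $V$.

\subsection{Normal Approximation}

Let $\sigma_n^2=\var(\hat\theta)$ under the two-wave design.

\begin{assump}[Non-degeneracy]\label{anondeg}
$n\to\infty$ and $\liminf n\sigma_n^2>0$.
\end{assump}

\begin{theorem}\label{tclt}
Under Assumptions \ref{abound} and \ref{adens}, $\E[\hat\theta]=\theta_0$. If Assumption \ref{aspill} also holds with $\gamma>d$, then $\sigma_n^2\lesssim1/n$. If in addition Assumption \ref{anondeg} holds, then $(\hat\theta-\theta_0)/\sigma_n\stackrel{d}\longrightarrow\mathcal N(0,1)$.
\end{theorem}

\noindent Additional sites therefore keep improving precision until they fill the region at constant density. With $d=2$, $\gamma=3$, and $n=V$, the second wave reduces the mean squared error from order $V^{-3/4}$ to order $V^{-1}$.

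\subsection{Minimax Rate}

It is convenient to write \eqref{rec0} in the equivalent form $\alpha_0=0$, $q_1=0$, and for $k\ge1$,
\begin{equation}\label{rec}
 \frac1{\alpha_k}=1+\frac{(2-\alpha_{k-1}-\kappa q_k)_+}{2\kappa},\qquad
 q_{k+1}=\frac{2-\alpha_k}{2-\alpha_{k-1}},\qquad \kappa=\frac{2\gamma}d .
\end{equation}
Let $\mathfrak R_K=\inf\sup\E[(\tilde\theta-\theta_0)^2]$. The infimum is over all $K$-wave designs and estimators $\tilde\theta$, and the supremum is over potential outcomes satisfying Assumptions \ref{aspill} and \ref{abound}. Let $\mathfrak R_K^{\rm seq}\le\mathfrak R_K$ be the same quantity when sequential designs are allowed.

\begin{theorem}\label{tminimax}
Under Assumption \ref{adens}, for every $K\ge1$, $d\ge1$, $\gamma>0$, $\varepsilon>0$, and all large $V$,
\[
 V^{-\alpha_K}\lesssim\mathfrak R_K\lesssim V^{-\alpha_K+\varepsilon}
 \qquad\text{and}\qquad
 \mathfrak R_K^{\rm seq}\gtrsim V^{-\alpha_K}/\log V .
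\]
\end{theorem}

\noindent The case $K=1$ recovers the exponent of \cite{fl} without the restriction to linear estimators. For two waves,
\[
 \alpha_2=\frac{4\kappa(1+\kappa)}{4+4\kappa+3\kappa^2}<1\quad\text{if }\gamma<d,\qquad \alpha_2=1\quad\text{if }\gamma\ge d .
\]
So the threshold $d$ in Theorem \ref{tclt} cannot be lowered, and above it $\hat\theta$ with $n=V$ is minimax up to a constant among designs with any fixed number of waves. By Lemma \ref{lexp}, $\alpha_K$ increases to $\min\{1,\kappa\}$, and for $K\geq 2$ it equals one exactly when $\kappa+\alpha_{K-2}\ge2$. Table \ref{tab} gives some values.

\begin{table}[ht]
\centering
\caption{Minimax exponents in the plane}\label{tab}
\begin{tabular}{lccccc}
\toprule
$\gamma$ & $\alpha_1$ & $\alpha_2$ & $\alpha_3$ & $\alpha_4$ & $\lim_K\alpha_K$\\
\midrule
0.5 & 0.333 & 0.444 & 0.479 & 0.492 & 0.5\\
1 & 0.500 & 0.727 & 0.825 & 0.888 & 1\\
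1.25 & 0.556 & 0.822 & 0.940 & 1 & 1\\
1.5 & 0.600 & 0.896 & 1 & 1 & 1\\
2 & 0.667 & 1 & 1 & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

The following heuristic explains the recursion. Suppose $N$ sites are each isolated in a volume $u$ in one wave and in a volume $u'\le u$ in another. Contamination from beyond the larger ball leaves a squared bias of $u^{-\kappa}$. The two measurements of a site differ by about $(u')^{-\kappa/2}$, so the average difference has variance $(u')^{-\kappa}/N$. Only $K-1$ waves remain to study the larger ball, and only $K-2$ for the smaller one, which adds
\[
 NV^{-2}\big(u^{2-\alpha_{K-1}}+(u')^{2-\alpha_{K-2}}\big)
\]
to the error. Equating the four terms gives $u'=u^{q_K}$ and \eqref{rec}.

The lower bound shows that every arrangement of sites incurs one of these costs. The upper bound is harder, because each cleared ball changes the contamination of everything around it and so creates new bias. We handle this by treating the bias as a known signed measure on configurations of sites, and placing samples from that measure in the cleared balls.

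The resulting design is not monotone. The next result shows that permanent treatments reach the same limiting exponent $\min\{1,\kappa\}$ as $K$ grows.

\begin{theorem}\label{tmono}
Under Assumptions \ref{aspill}--\ref{adens}, there are a monotone $K$-wave design and an estimator with mean squared error $\lesssim V^{-1+1/(1+\kappa+\dots+\kappa^K)}$.
\end{theorem}

\subsection{Variance}

We return to the two-wave design.

\begin{theorem}\label{tvar}
Suppose Assumptions \ref{aspill}--\ref{anondeg} hold with $\gamma>d$, $h_n\to\infty$, and $h_n^d=o(n)$. Then $\E[\hat\sigma^2]\lesssim h_n^d/n$, and $\prob(\hat\sigma^2\ge(1-\varepsilon)\sigma_n^2)\to1$ for every $\varepsilon>0$.
\end{theorem}

\noindent The interval $\hat\theta\pm1.96\,\hat\sigma$ is thus asymptotically conservative, with no undersmoothing. Spatial variation in $\tau$ can inflate $\hat\sigma^2$ by a factor of order $h_n^d$, but $h_n$ may diverge arbitrarily slowly.

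%----------------------------------------------------------------------
\section{Practical Implementation}\label{spractice}
%----------------------------------------------------------------------

The two-wave design can be drawn in full before the experiment starts. The analyst needs only $F$, the budget $n$, and the treatment probability $p$.

The substantive requirement is that outcomes depend on the current set of treatments in the same way in both waves. This excludes carryover and transitory shocks. Shocks, however, erode the gain only gradually. Suppose $\gamma>d$ and each $\mu(X_i,\bm S_t)$ is observed with an additive error. Given the design, let the errors have mean zero and variance at most $\varsigma^2\le1$, and be uncorrelated across sites.

Drop from $\hat\theta$ the summands of rank above $2j$, and put $u=(2^jr)^d$. The proof of Theorem \ref{tclt} gives a squared bias $\lesssim u^{-\kappa}$ and the same bound $1/n$ on the design variance. The errors add a variance $\lesssim\varsigma^2n^{-1}\sum_{l\le2j}\pi_l^{-1}\lesssim\varsigma^2(j+1)^2u^2/(r^dV)$. Taking $u\asymp\min\{V,(V/\varsigma)^{1/(1+\kappa)}\}$ and $r^d\asymp\max\{1,\varsigma u\}$ yields a mean squared error
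\[
 \lesssim\big(V^{-1}+(\varsigma/V)^{\kappa/(1+\kappa)}\big)\log^2V .
\]
Up to the logarithm, this moves from the parametric rate to the single-wave rate as $\varsigma$ rises to one. A second wave is therefore most useful when persistent differences between places are large relative to changes over time.

%----------------------------------------------------------------------
\section{Conclusion}
%----------------------------------------------------------------------

With one measurement, contamination between spatial treatments can only be avoided, by spacing them apart. With several, it can be estimated and subtracted. The recursion \eqref{rec0} gives the exact effect of each additional wave on the minimax exponent. When $\gamma>d$, two waves of permanent treatments already give unbiased estimation at the parametric rate.

Two questions remain open. We have not determined how much of the factor $V^\varepsilon$ in Theorem \ref{tminimax} is needed when $\gamma\le d$. In that range we also do not know whether monotone designs attain $\alpha_K$ for $K\ge2$. Their exponent lies between those of Theorems \ref{tmono} and \ref{tminimax}.

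\appendix
\numberwithin{equation}{section}

%----------------------------------------------------------------------
\section{Proofs of Main Results}
%----------------------------------------------------------------------

We repeatedly use the Mecke formula \citep[Theorems 4.1 and 4.4]{last}. For a Poisson process $\omega$ with intensity $\Lambda$, it states that $\E[\sum_{x\in\omega}\phi(x,\omega\setminus\{x\})]=\int\E[\phi(x,\omega)]\Lambda(\mathrm dx)$. The analogous identity holds for ordered pairs of distinct points, with $\Lambda\otimes\Lambda$ in place of $\Lambda$.

\subsection{Theorem \ref{tclt}}

{\bf Bias.} Let $G(x)$ be the event that no proto-site excludes $x$ in wave 1, so $\prob(G(x))=\rho(x)$. Define
\[
 m_t(x,j)=\E\big[\mu\big(x,\{x\}\cup(\bm S_t\setminus B(x,2^jr))\big)-\mu\big(x,\bm S_t\setminus B(x,2^jr)\big)\,\big|\,G(x)\big].
\]
Inserting a proto-site at $x$ removes from each wave the sites within its exclusion radius and changes the status of no other proto-site. By the Mecke formula, rank $l$ contributes to $\E[\hat\theta]$ the $l$th term of \eqref{zigzag}, counting from zero, with $m_t(j)=\int m_t(x,j)\dd F$. The partial sums are $m_2(0),m_1(1),m_2(1),\dots$. Once $2^jr$ exceeds the diameter of $\Reg$, we have $m_t(j)=\theta_0$, and summands of higher rank vanish. Hence $\E[\hat\theta]=\theta_0$.

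\medskip\noindent{\bf Variance.} Measure distance in units of $r\ge1$. Then \eqref{decay} still holds, the proto-sites have bounded intensity, and $\Reg$ has diameter $O(n^{1/d})$. Write $R_l=2^{\lceil l/2\rceil}$. Since $\pi_l\asymp(l+1)^{-2}R_l^{-2d}$ and $\gamma>d$,
\begin{equation}\label{sums}
 \sum_l\pi_lR_l^{2d}<\infty,\qquad\sum_l\pi_l^{-1}R_l^{-2\gamma}<\infty,\qquad\sum_lR_l^{d-\gamma}<\infty .
\end{equation}
In particular $\rho\gtrsim1$.

Let $\omega$ be the marked process of proto-sites. Let $Z(x,\omega)$ be the summand of a marked point $x$, of rank $l$, inserted into $\omega$. If $x$ is available in wave 1, the two waves agree on $B(x,R_l/2)$, so
\begin{equation}\label{zb}
 \pi_l\abs{Z(x,\omega)}\lesssim R_l^{-\gamma}.
\end{equation}
For $u\ge1$, let $H(x,u)$ be the event that the first-wave ball of some proto-site outside $B(x,u)$ meets $B(x,u/2)$. Off this event, deleting the proto-sites outside $B(x,u)$ changes nothing in $B(x,u/2)$. Therefore
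\begin{equation}\label{zloc}
 \pi_l\abs{Z(x,\omega)-Z(x,\omega\cap B(x,u))}\lesssim u^{-\gamma}+R_l^{-\gamma}\ind_{H(x,u)} .
\end{equation}
Moreover $\prob(H(x,u))\lesssim e(u)\equiv\sum_{l\colon R_l\ge u/2}\pi_lR_l^d$, and $\int e(\norm y)\dd y<\infty$ by \eqref{sums}.

Define $Z^m(x,\omega)=\ind\{l<m\}Z(x,\omega\cap B(x,m))$ and $\zeta=Z-Z^m$, so that $\zeta=Z$ when $m=0$. Then $\zeta$ also satisfies \eqref{zb} and \eqref{zloc}, uniformly in $m$. For a Borel set $Q$, the Mecke formula gives
\begin{multline*}
 \var\Big(\sum_{X_i\in Q}\zeta_i\Big)=\int\E[\zeta(x,\omega)^2]\\
 +\iint\Big\{\E[\zeta(x,\omega\cup\{y\})\zeta(y,\omega\cup\{x\})]-\E[\zeta(x,\omega)]\E[\zeta(y,\omega)]\Big\},
\end{multline*}
where the integrals are against the marked intensity on $Q$. The first term is $\lesssim nF(Q)\sum_l\pi_l^{-1}R_l^{-2\gamma}$.

For the second term, let $x,y$ have ranks $l,l'$ and put $u=\norm{x-y}/3$. By \eqref{zb}, $\pi_l\pi_{l'}$ times the expression in braces is always $O((R_lR_{l'})^{-\gamma})$. If $u\ge\max\{R_l,R_{l'}\}$, the ball of $y$ misses $B(x,u/2)$, and vice versa. The restrictions of $\omega$ to $B(x,u)$ and $B(y,u)$ are independent, so in this case \eqref{zloc} improves the bound to
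\[
 O\big(u^{-\gamma}(R_l^{-\gamma}+R_{l'}^{-\gamma})+(R_lR_{l'})^{-\gamma}e(u)\big).
\]
These bounds integrate over $y$ to $O((R_lR_{l'})^{d-\gamma})$, which is summable over $l,l'$. Hence
\begin{equation}\label{epsm}
 \var\Big(\sum_{X_i\in Q}(Z_i-Z_i^m)\Big)\le\epsilon_m\,nF(Q)
\end{equation}
for finite constants $\epsilon_m$ that do not depend on $n$, $Q$, or the potential outcomes. The case $m=0$ gives $\sigma_n^2\lesssim1/n$.

Once $m>\max\{l,\norm{x-y}\}$, \eqref{zloc} bounds the second moments of $\zeta(x,\omega)$ and $\zeta(x,\omega\cup\{y\})$ by $O(\pi_l^{-2}(m^{-2\gamma}+e(m)))$. This tends to zero for fixed $l$. By dominated convergence in $(l,l',y-x)$, we may take $\epsilon_m\to0$.

\medskip\noindent{\bf Normal approximation.} Fix $m$, and sum $Z_i^m$ within each of the $O(n)$ unit cubes that meet $\Reg$. These sums have bounded fourth moments and a dependency graph of bounded degree. For $m$ large, their total has variance of order $n$, by \eqref{epsm} and Assumption \ref{anondeg}. The standardized total is then asymptotically normal by Lemma \ref{lstein}. By \eqref{epsm}, it lies within $O(\epsilon_m^{1/2})$ of $(\hat\theta-\theta_0)/\sigma_n$ in $L^2$. Let $n\to\infty$ and then $m\to\infty$. \qed

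\subsection{Theorem \ref{tminimax}: Lower Bound}

{\bf Step 1: reduction to a tree.} Choose a cube in $\Reg$ made of $N=2^m\asymp V$ half-open cubic cells of side $4\bar\Delta+1$. Bisect it along the coordinate axes in rotation. Each cell $z$ then lies in a {\em block} $Q_j(z)$ of depth $j$, for $0\le j\le m$, which contains $2^j$ cells and has diameter $O(2^{j/d})$. Let
\[
 \omega_z=\int_z\frac{\eta(z\cap A(s))}{\eta(A(s))}\dd F(s).
\]
We have $\omega_z\gtrsim1/N$, because the integrand equals one on the central part of $z$.

Given an array $\xi=(\xi_j(z))$, set $Y_x\equiv0$ outside the cube, and for $x\in z$ set
\[
 Y_x(S)=\frac{c_1}{N\omega_z}\sum_{j=0}^m2^{-j\kappa/2}\xi_j(z)\ind\big\{\abs{S\cap z}=\abs{S\cap Q_j(z)}=1\big\}.
\]
If $S$ and $S'$ agree on $B(x,r)$, only terms whose block has diameter above $r$ can differ, and $2^{-j\kappa/2}=(2^{j/d})^{-\gamma}$. So Assumptions \ref{aspill} and \ref{abound} hold for all arrays bounded by a given constant, provided $c_1$ is small. The estimand is
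\[
 \theta_0=c_1\Theta(\xi)/N,\qquad\Theta(\xi)=\sum_z\sum_j2^{-j\kappa/2}\xi_j(z).
\]

Call a pair $(z,i)$ a {\em query} of depth $i$, with {\em answer} $\sum_{j\le i}2^{-j\kappa/2}\xi_j(z)$. A {\em round} is a set of queries whose blocks $Q_i(z)$ are disjoint. A wave $S$ defines a round: for each cell $z$ holding exactly one site, take the largest $i$ with $\abs{S\cap Q_i(z)}=1$. The outcomes of the wave are determined by $S$ and the answers to this round.

\medskip\noindent{\bf Step 2: invisible perturbations.}

\begin{lemma}\label{ltree}
Fix $k\ge0$. For all large $m$ there is a family $\Phi_{k,m}$ of $O((m+1)^k2^m)$ arrays, with $\sum_{\phi\in\Phi_{k,m}}\abs{\phi}\lesssim1$ entrywise, that has the following property. For any $k$ rounds, there are coefficients $v$ with $\norm v_2\le1$ such that $\xi=\sum_\phi v_\phi\phi$ answers zero to every query and $\Theta(\xi)\gtrsim2^{m(1-\alpha_k/2)}$.
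\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, take the single array equal to one at $j=0$ and zero elsewhere.

Suppose $\alpha_k=1$. Fix $\ell$ with $2^\ell\ge2k$, and take all unit arrays. At most $k2^{m-\ell}\le N/2$ cells have a query of depth at least $\ell$. Put coefficient $N^{-1/2}$ on the entry $(\ell,z)$ of every other cell.

Now suppose $k\ge1$ and $\alpha_k<1$. Let $\ell=\lfloor m\alpha_k/\kappa\rfloor$ and $\ell'=\lfloor\ell q_k\rfloor$, so $\ell'\le\ell\le m$ by Lemma \ref{lexp}. Let $\delta=(2-\alpha_{k-2}-\kappa)/2$ if $k\ge2$, which is positive by the same lemma, and let $\delta=1$ if $k=1$. The family $\Phi_{k,m}$ consists of:
\begin{enumerate}
\item[(a)] all unit arrays, and the array equal to one at $j=\ell$ and zero elsewhere;
\item[(b)] a copy of $\Phi_{k-1,\ell-1}$ on each block of depth $\ell-1$;
\item[(c)] if $k\ge2$, then for each $e$ with $\ell'<e\le\ell$, a copy of $\Phi_{k-2,e-2}$ multiplied by $2^{-\delta(e-\ell')/2}$ on each block of depth $e-2$.
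\end{enumerate}
All of these depths diverge with $m$. The bounds on the size and the entrywise sum follow by induction, since the factors in (c) are summable.

Fix $k$ rounds. Let $\mathcal C$ be the set of cells with a query of depth at least $\ell$, so $\abs{\mathcal C}\le k2^{m-\ell}\le N/2$. For $z\in\mathcal C$, let $e(z)$ be the least $e\in[\ell',\ell]$ such that $z$ has no query with depth in $[e,\ell)$. Let $n_e$ count the cells with $e(z)=e$, and put $\bar n_e=2^{\kappa(\ell-e)-\delta(e-\ell')}$.

{\em Case 1: $n_e\le\bar n_e$ for all $e$.} Put coefficient one on the last array in (a). For each $z\in\mathcal C$, put coefficient $-2^{-\kappa(\ell-e(z))/2}$ on the unit array at $(e(z),z)$. A query of depth below $\ell$ sees neither term, and in a deeper query the two cancel. The coefficients have squared norm at most $1+\sum_e2^{-\delta(e-\ell')}\lesssim1$, and $\Theta=2^{-\ell\kappa/2}(N-\abs{\mathcal C})\gtrsim N^{1-\alpha_k/2}$. Normalize the coefficients.

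{\em Case 2: $n_{\ell'}>\bar n_{\ell'}$.} For $z\in\mathcal C$, one round has no query in the half of $Q_\ell(z)$ that does not contain $z$. A block of depth $\ell$ contains at most $k$ cells of $\mathcal C$. So there are $n'\ge n_{\ell'}/k$ disjoint blocks of depth $\ell-1$, each queried in at most $k-1$ rounds. Apply the induction hypothesis to the copy (b) on each of them, truncating deeper queries at depth $\ell-1$. Add the coefficient vectors and divide by $\sqrt{n'}$. The result answers zero to all queries, and
\begin{equation}\label{case2}
 \Theta^2\gtrsim2^{\kappa(\ell-\ell')}2^{\ell(2-\alpha_{k-1})}
 \asymp2^{\ell(\kappa+2-\alpha_{k-1}-\kappa q_k)}
 =2^{\ell\kappa(2/\alpha_k-1)}\asymp N^{2-\alpha_k},
\end{equation}
where the equality is \eqref{rec}.

{\em Case 3: $n_e>\bar n_e$ for some $e>\ell'$.} A cell with $e(z)=e$ has a query of depth $e-1$ in one round and a query of depth at least $\ell$ in another, so $k\ge2$. Neither round has a query in the half of $Q_{e-1}(z)$ that does not contain $z$. The argument of Case 2, applied to the copies (c), gives
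\[
 \Theta^2\gtrsim2^{-\delta(e-\ell')}\,\bar n_e\,2^{e(2-\alpha_{k-2})}=2^{\kappa(\ell-\ell')}2^{\ell'(2-\alpha_{k-2})}
\]
by the choice of $\delta$. Since $q_k(2-\alpha_{k-2})=2-\alpha_{k-1}$, this has the same order as \eqref{case2}.
\end{proof}

\noindent{\bf Step 3: Bayes risk.} Let $\xi=\sum_{\phi\in\Phi_{K,m}}U_\phi\phi$, so that $\theta_0=\theta(U)$ is linear in $U$. Choose $c_1$ so that the assumptions hold whenever $\norm U_\infty\le1$. We may assume $\abs{\tilde\theta}\le2M$, and we condition on the analyst's random numbers.

If the design is not sequential, the rounds are now fixed. Take $v$ from Lemma \ref{ltree}. The data, and hence $\tilde\theta$, are constant along the direction $v$. Give $U$ the density $\varpi(u)=\prod_\phi\cos^2(\pi u_\phi/2)$ on $\{\norm u_\infty\le1\}$. As in the van Trees inequality \citep{gill}, integration by parts along $v$ gives
\[
 \E\big[(\tilde\theta-\theta(U))\,\partial_v\log\varpi(U)\big]=\theta(v),\qquad
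 \E\big[(\partial_v\log\varpi(U))^2\big]=\pi^2\norm v_2^2 .
\]
By Cauchy--Schwarz, the Bayes risk is at least $\theta(v)^2/\pi^2\gtrsim V^{-\alpha_K}$.

For a sequential design we use a Gaussian prior, as is standard for adaptively chosen linear measurements \citep{tww}. Let the $U_\phi$ be independent $\mathcal N(0,s^2)$ with $s^2=1/(C\log V)$. Extend the design and the bounded estimator arbitrarily to any data on which they were undefined, and reveal all answers. By induction over waves, the posterior of $U$ is Gaussian. Its covariance is $s^2$ times the projection onto the common null space of the queries made so far.

By Lemma \ref{ltree}, the final posterior variance of $\theta(U)$ is always $\gtrsim s^2V^{-\alpha_K}$, so the Bayes risk is too. For $C$ large, $\prob(\norm U_\infty>1)\le V^{-4}$ by a union bound. Since $\tilde\theta-\theta(U)$ has bounded fourth moment, that event contributes $O(V^{-2})$ to the risk. The rest comes from potential outcomes that satisfy the assumptions. \qed

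\subsection{Theorem \ref{tminimax}: Upper Bound}

When $K\ge2$ we may assume $\gamma<d$, because \eqref{decay} survives lowering $\gamma$ and $\alpha_K\ge\alpha_2\to1$ as $\gamma\uparrow d$.

Let $\mathcal G_s$ be the class of measurable functions $\phi$ of a finite set such that $\abs\phi\le1$, and $\abs{\phi(S)-\phi(S')}\le r^{-\gamma}$ whenever $S$ and $S'$ agree on $B(s,r)$. For a suitable constant $C_0$, the function $g(s,S)=f(s/\lambda)\mu(s,S)/C_0$ satisfies $g(s,\cdot)\in\mathcal G_s$. Then
\[
 \theta_0=C_0I/V,\qquad I=\int_\Reg\big(g(s,\{s\})-g(s,\emptyset)\big)\dd s .
\]
We estimate $I$ using small experiments that we call {\em probes}. Steps 1 and 2 choose their locations, from large scales to small. Step 3 chooses the sites they contain, from small scales to large. Steps 4--6 bound the error.

\medskip\noindent{\bf Step 1: scales.} Fix an integer $J$, and let $a=V^{\alpha_K/(\kappa J)}$ and $T=\log V$. For $0\le j\le J$ put
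\[
 u_j=a^j,\qquad r_j=u_j^{1/d},\qquad b_j=r_j^{-\gamma}=u_j^{-\kappa/2}.
\]
Thus $b_J^2=V^{-\alpha_K}$ and $u_J\le V$. Constants in $\lesssim$ may now depend on $J$. We write $A\preceq B$ if $A\le a^CB$ for large $V$, with $C$ independent of $J$. Since $a\le V^{1/J}$, it suffices to find $\hat I$ with $\E[(\hat I-I)^2]\preceq V^{2-\alpha_K}$.

A {\em type} is a pair $(k,j)$ with $1\le k\le K$ and $1\le j\le J$. With the convention $\alpha_{-1}=0$, its parameters are
\begin{gather*}
 G_{kj}=u_j^{1-\alpha_{k-1}/2},\qquad W_{kj}=G_{kj}\,u_j^{\kappa q_k/2},\\
 j_0=(\lfloor jq_k\rfloor-1)_+,\qquad j_1=(\lfloor j\alpha_{k-1}/\kappa\rfloor-2)_+,\qquad j_2=\lfloor j_0\alpha_{k-2}/\kappa\rfloor .
\end{gather*}
By Lemma \ref{lexp}(a), $W_{kj}\ge u_j$, $j_2\le j_0<j$, and $j_1<j_0$ unless $j_1=0$. Substitution and \eqref{rec} give
\begin{equation}\label{params}
\begin{gathered}
 W_{kj}b_{j_0}+u_jb_{j_1}+u_{j_0}b_{j_2}\preceq G_{kj},\\
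 u_{j_0}^{2-\alpha_{k-2}}\le G_{kj}^2,\qquad G_{kj}^2/W_{kj}\le u_j^{\kappa(1/\alpha_k-1)} .
\end{gathered}
\end{equation}

\medskip\noindent{\bf Step 2: locations.} Each $s\in\Reg$ carries a {\em state}, consisting of a {\em count} and a {\em level}. The count records how many waves are still free near $s$, and level $\ell$ means that a bias of order $b_\ell$ is tolerated there. All states start at $(K,J)$.

We run stages $j=J,J-1,\dots,1$. At the start of stage $j$, let $A_{kj}$ be the set of locations in state $(k,j)$, and let $d_{kj}(s)=\dist(s,A_{kj})/r_j$. Independently for each $k$, draw {\em candidates} of type $(k,j)$ from a Poisson process on $\Reg$ with intensity
\[
 \Lambda_{kj}(s)=W_{kj}^{-1}e^{-d_{kj}(s)}\ind\{d_{kj}(s)<T\}\le1/u_j .
\]
A candidate becomes a probe if no other candidate of this stage lies within distance $4r_j$. For a candidate at $s$ this has probability $p_j(s)=\exp\{-\sum_k\int_{B(s,4r_j)}\Lambda_{kj}\}\gtrsim1$.

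Then update the states. For each type $(k,j)$, take the coordinatewise minimum of the current state with
\begin{itemize}
\item $(k,j_0)$ on $A_{kj}$;
\item $(k-1,j_1)$ on the {\em outer zone} $B(x,2r_j)$ of each probe $x$ of that type;
\item $(k-2,j_2)$ on its {\em inner zone} $B(x,2r_{j_0})$, provided $j_0\ge1$ (which forces $k\ge2$).
\end{itemize}
Because $\alpha_0=0$, a count of zero comes with a level of zero. Hence all levels are below $j$ after stage $j$. Let $\F_j$ be generated by all draws made at stages $J,\dots,j+1$, and let $\ell_j(s)$ be the level of $s$ at the start of stage $j$, with $\ell_0\equiv0$.

A probe $x$ of type $(k,j)$ {\em reserves} the ball $B(x,r_j)$ in wave $k$. If $j_0\ge1$, it also reserves $B(x,r_{j_0})$ in wave $k-1$. Suppose it reserves $B(x,\varrho)$ in wave $t$, and $\Lambda_{k'j'}(y)>0$ for some $k'\ge t$ and $j'<j$. We claim that for large $V$,
\begin{equation}\label{sep}
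 \norm{y-x}\ge\max\{3\varrho/2,\,4r_{j'}\},\quad\text{so that}\quad\dist(y,B(x,\varrho))\ge\norm{y-x}/3>r_{j'} .
\end{equation}
Indeed, some $s\in A_{k'j'}$ lies within $Tr_{j'}$ of $y$. Its count is at least $t$, so $\norm{s-x}>2\varrho$. If $\norm{s-x}>2r_j$, then $Tr_{j'}=o(\norm{s-x})$ because $j'<j$. Otherwise $\varrho=r_{j_0}$ and $s$ is in the outer zone, so $j'\le j_1<j_0$, and again $Tr_{j'}=o(\norm{s-x})$. This proves \eqref{sep}. Probes of the same stage are more than $4r_j$ apart, so the balls reserved in any one wave are disjoint.

\medskip\noindent{\bf Step 3: design and estimator.} Each probe $x$ of type $(k,j)$ will receive an index $i_x\in\{0,\dots,j_0\}$, a finite set $E_x\subseteq B(x,r_j)\cap\Reg$, and a weight $w_x$. Write $k_x=k$. The probe places $E_x$ in wave $k$. If $i_x\ge1$, it also places $E_x\cap B(x,r_{i_x})$ in wave $k-1$. The waves contain no other sites. The estimator is
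\[
 \hat I=\sum_xw_x\big(g(x,\bm S_{k_x})-\ind\{i_x\ge1\}\,g(x,\bm S_{k_x-1})\big).
\]
Since reserved balls are disjoint, $\bm S_k\cap B(x,r_j)=E_x$, and the summand of $x$ is at most $\abs{w_x}b_{i_x}$ in absolute value.

To specify $(i_x,E_x,w_x)$, fix a location $s$ and consider a signed measure $\nu$ on finite sets. Write $\abs\nu$ for its total variation norm and $\norm\nu_s=\sup_{\phi\in\mathcal G_s}\int\phi\dd\nu$. For $i\ge1$, let $\Pi_i\nu$ be its image under $S\mapsto S\cap B(s,r_i)$, and let $\Pi_0\nu=0$. Then for $i\ge1$,
\begin{equation}\label{norms}
 \abs{\Pi_i\nu}\le2\norm\nu_s/b_i,\qquad\text{and}\qquad\norm\nu_s\le b_i\abs\nu\ \text{ if }\Pi_i\nu=0 .
\end{equation}
The first bound holds because $\mathcal G_s$ contains every measurable function of $S\cap B(s,r_i)$ bounded by $b_i/2$. The second holds because $\abs{\phi(S)-\phi(S\cap B(s,r_i))}\le b_i$.

Let $\bm S_t^{(j)}$ be the part of wave $t$ placed by probes of stages at most $j$. Define the {\em residual} $\nu_j(s)$ by requiring, for all bounded $\phi$,
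\begin{multline*}
 \int_\Reg\int\phi(s,S)\,\nu_j(s,\mathrm dS)\dd s\\
 =\int_\Reg\big(\phi(s,\{s\})-\phi(s,\emptyset)\big)\dd s-\E\Big[\sum_{x\text{ of stage}\le j}w_x\,\phi(x,\bm S^{(j)}_{k_x})\,\Big|\,\F_j\Big].
\end{multline*}
We use the version given by the Mecke formula, that is, by inserting a candidate of each type at $s$. It will be a known function of the states at the start of stage $j$, and it does not involve $g$. In particular $\nu_0(s)=\delta_{\{s\}}-\delta_\emptyset$.

Suppose the rules for stages below $j$, and hence $\nu_{j-1}$, have been defined. Partition the event $\{\ell_{j-1}(s)<\ell_j(s)\}$ into events $\Omega_1(s),\dots,\Omega_K(s)$ according to the type $(k,j)$ whose update set the new level, breaking ties by the smallest $k$. Put
\begin{gather*}
 \bar\nu_k(s)=\E[\nu_{j-1}(s)\ind_{\Omega_k(s)}\mid\F_j],\\
 \sigma_i=(\Pi_{i+1}-\Pi_i)\bar\nu_k(s)\ \ (0\le i<j_0),\qquad\sigma_{j_0}=(\Pi_j-\Pi_{j_0})\bar\nu_k(s).
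\end{gather*}
Then $\sum_i\sigma_i=\Pi_j\bar\nu_k(s)$ and $\Pi_i\sigma_i=0$.

A probe of type $(k,j)$ at $x=s$ draws $i_x$ uniformly from $\{0,\dots,j_0\}$, and then draws $E_x$ from the normalized variation measure of $\sigma_{i_x}$. Its weight is
\[
 w_x=\pm\frac{(j_0+1)\abs{\sigma_{i_x}}}{\Lambda_{kj}(x)\,p_j(x)},
\]
with the sign of $\sigma_{i_x}$ at $E_x$. If $\sigma_{i_x}=0$, take $E_x=\emptyset$ and $w_x=0$. These draws use fresh randomness and do not affect any state, so the definition is not circular.

The construction has two further properties.

(i) {\em The subtracted terms have mean zero.} Condition on $i_x=i\ge1$ and on all other draws except $E_x$. Wave $k_x-1$ depends on $E_x$ only through $E_x\cap B(x,r_i)$, and $\Pi_i\sigma_i=0$. So $w_x\phi(x,\bm S_{k_x-1})$ has conditional mean zero for every bounded $\phi$.

(ii) {\em The construction is local.} Realize each stage by thinning an independent homogeneous Poisson process whose marks supply the other draws. Then the probes of stages at most $j$ in a given set, with their contents and weights, depend only on the states before stage $j$ and the marked points within distance $O(Tr_j)$ of that set. This follows by induction on $j$. The intensities, thinning, and updates of stage $j$ have range $O(Tr_j)$. The measure $\Pi_j\bar\nu_k(x)$ involves only the update at $x$ and the lower-stage probes in $B(x,2r_j)$.

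\medskip\noindent{\bf Step 4: bias.} We show by induction on $j$ that, for probes $x$ of type $(k,j)$ and all $s$,
\begin{equation}\label{inv}
 \abs{w_x}\lesssim W_{kj},\qquad\abs{w_x}b_{i_x}\preceq G_{kj},\qquad\abs{\nu_j(s)}\lesssim1,\qquad\norm{\nu_j(s)}_s\lesssim b_{\ell_j(s)} .
\end{equation}
The case $j=0$ is trivial. On $\Omega_k(s)$, either $s\in A_{kj}$ or $s$ lies in a zone of a probe of type $(k,j)$. On $B(s,2r_j)$ the intensity $\Lambda_{kj}$ is at most $e^{2-d_{kj}(s)}/W_{kj}$. The induction hypothesis and \eqref{params} therefore give
\begin{align*}
 \abs{\bar\nu_k(s)}&\lesssim e^{-d_{kj}(s)}(1+u_j/W_{kj})\lesssim e^{-d_{kj}(s)},\\
 \norm{\bar\nu_k(s)}_s&\lesssim e^{-d_{kj}(s)}\Big(b_{j_0}+\frac{u_jb_{j_1}+u_{j_0}b_{j_2}}{W_{kj}}\Big)\preceq e^{-d_{kj}(s)}\frac{G_{kj}}{W_{kj}} .
\end{align*}
The first line yields $\abs{w_x}\lesssim W_{kj}$, and with \eqref{params} it yields the second bound in \eqref{inv} when $i_x=j_0$. For $i<j_0$, \eqref{norms} gives $b_i\abs{\sigma_i}\le4a^{\kappa/2}\norm{\bar\nu_k}_s$, and the second line applies. Since $\Lambda_{kj}(x)\abs{w_x}\lesssim1$, the absolute weights have bounded intensity, which gives $\abs{\nu_j(s)}\lesssim1$.

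For the last bound, write
\[
 \nu_j(s)=\E\big[\nu_{j-1}(s)\ind\{\ell_{j-1}(s)=\ell_j(s)\}\mid\F_j\big]+\sum_k\big(\bar\nu_k(s)-\chi_k(s)\big)-\psi(s).
\]
Here $\chi_k(s)$ is the contribution of the probes of type $(k,j)$, and $\psi(s)$ is the change in the contribution of lower-stage probes when $\bm S^{(j-1)}$ is replaced by $\bm S^{(j)}$. The first term has $\norm\cdot_s$-norm $\lesssim b_{\ell_j(s)}$ by induction. It suffices to bound the others by $O(b_j)$, since $b_j\le b_{\ell_j(s)}$.

If $\Lambda_{kj}(s)>0$, the choice of weights gives $\Pi_j\chi_k(s)=\sum_i\sigma_i=\Pi_j\bar\nu_k(s)$. Then $\norm{\bar\nu_k(s)-\chi_k(s)}_s\lesssim b_j$ by \eqref{norms}. If $\Lambda_{kj}(s)=0$, then $\chi_k(s)=0$ and $\abs{\bar\nu_k(s)}\lesssim e^{-T}\le b_j$.

Finally, let $R$ be the distance from $s$ to the nearest probe of stage $j$. By \eqref{sep}, the sites that stage $j$ adds to the wave of a lower-stage probe at $s$ are at least $R/3$ away. The absolute weights have bounded intensity, so for $\gamma<d$,
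\[
 \norm{\psi(s)}_s\lesssim\E[\min\{1,R^{-\gamma}\}\mid\F_j]\lesssim b_j+u_j^{-1}\int_{\norm y\le r_j}\norm y^{-\gamma}\dd y\lesssim b_j .
\]
If $K=1$, only stage $J$ has probes, so $\psi=0$ for every $\gamma$. This proves \eqref{inv}. Together with (i), it gives
\begin{equation}\label{bias}
 (\E[\hat I]-I)^2\lesssim V^2b_J^2=V^{2-\alpha_K}.
\end{equation}

\medskip\noindent{\bf Step 5: the total cost of the probes.} Let $\Gamma_k=\sum_jG_{kj}^2\,\E[\int\Lambda_{kj}]$, with $\Gamma_k=0$ for $k>K$. We claim that
\begin{equation}\label{cost}
 \Gamma\equiv\sum_k\Gamma_k\lesssim V^{2-\alpha_K}.
\end{equation}
A location with count $k$ received it from one of three kinds of set, to each of which we attach a volume $v$:
\begin{itemize}
\item the region $\Reg$, if $k=K$, with $v=V$;
\item the outer zone of a probe of type $(k+1,j')$, with $v=u_{j'}$;
\item the inner zone of a probe of type $(k+2,j')$, with $v=u_{j_0'}$.
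\end{itemize}
The same set capped its level. So $A_{kj}$ is covered by such sets with $u_j\le v^{\alpha_k/\kappa}\le v$. Each has diameter $O(v^{1/d})$ and so contributes $O(v/W_{kj})$ to $\int\Lambda_{kj}$. By \eqref{params}, its contribution to $G_{kj}^2\int\Lambda_{kj}$ is
\[
 \lesssim v\,u_j^{\kappa(1/\alpha_k-1)}\le v^{2-\alpha_k}.
\]
For a zone, $v^{2-\alpha_k}$ is at most the value $G^2$ of the probe that created it, by the definition of $G$ and \eqref{params}. Hence $\Gamma_K\lesssim V^{2-\alpha_K}$ and $\Gamma_k\lesssim\Gamma_{k+1}+\Gamma_{k+2}$ for $k<K$. This proves \eqref{cost}.

\medskip\noindent{\bf Step 6: variance.} Let $M_j=\E[\hat I\mid\F_{j-1}]-I$. Then $\var(\hat I)=\sum_{j=1}^J\E[\var(M_j\mid\F_j)]$. Fix $j$. Put $g_m(s,S)=g(s,S\cap B(s,r_m))$ for $m\le J$ and $g_{J+1}=g$, so that $g_m(s,\cdot)\in\mathcal G_s$. The quantity $M_j$ is linear in $g$, and we treat separately the pieces of
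\[
 g=g_j+\sum_{m=j+1}^{J+1}(g_m-g_{m-1}),
\]
which we index by $m=j,\dots,J+1$.

For piece $m\le J$, partition $\Reg$ into its intersections $Q$ with cubes of side $r_m$. For piece $J+1$, use the single set $Q=\Reg$. Let $M(Q)$ be the part of $M_j$ that comes from this piece, the probes in $Q$, and the integral over $Q$. By (ii), given $\F_j$, each $M(Q)$ is independent of all but $O(T^d)$ of the others. It therefore suffices to show that $\sum_Q\E[M(Q)^2]\preceq V^{2-\alpha_K}$ for each piece.

{\em The piece $m=j$.} Consider a probe of stage below $j$ at $s$, and a ball $B(x,\varrho)$ reserved in its wave by a probe of type $(k',j')$ with $j'\ge j$. If $s$ is outside the outer zone of $x$, the ball is at least $r_{j'}$ away from $s$. Otherwise $\ell_{j-1}(s)\le j_0'$, and by \eqref{sep} the ball is at least $\varrho/2\ge r_{j_0'}/2$ away. In both cases the distance is at least $r_{\ell_{j-1}(s)}/2$. Replacing $\bm S^{(j-1)}$ by the full design thus changes $g_j(s,\cdot)$ by $O(b_{\ell_{j-1}(s)})$. With (i) and \eqref{inv}, this gives
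\[
 \abs{M(Q)}\lesssim\sum_{x\in Q\text{ of stage}\ge j}\abs{w_x}b_{i_x}+\int_Qb_{\ell_{j-1}(s)}\dd s .
\]
The sum has $O(1)$ terms, since probes of a common stage are separated. By \eqref{inv}, its expected square, summed over $Q$, is $\preceq\Gamma$.

The integrand is at most $b_J$ plus the values of $b$ at the levels of all updates, from stages $j'\ge j$, that cover $s$. Only $O(1)$ of these updates meet $Q$. Let $N_{kj'}$ be the number of candidates of type $(k,j')$. Then
\begin{multline*}
 \sum_Q\Big(\int_Qb_{\ell_{j-1}(s)}\dd s\Big)^2\lesssim b_J^2u_jV\\
 +\sum_k\sum_{j'\ge j}\Big(b_{j_0'}^2u_j\Vol(A_{kj'})+N_{kj'}\big(u_{j'}b_{j_1'}+u_{j_0'}b_{j_2'}\big)^2\Big).
\end{multline*}
Use $u_j\le W_{kj'}$, $\Vol(A_{kj'})\le W_{kj'}\int\Lambda_{kj'}$, and \eqref{params}. The expectation of the right side is then $\preceq b_J^2V^2+\Gamma$.

{\em The pieces $m>j$.} Here $\abs{g_m-g_{m-1}}\le b_{m-1}$. By \eqref{inv}, a probe of type $(k,j')$ contributes $\preceq\min\{G_{kj'},W_{kj'}b_{m-1}\}$ in absolute value. Given $\F_{j'}$, the number of candidates of that type in $Q$ is Poisson with mean $\int_Q\Lambda_{kj'}\le\Vol(Q)/W_{kj'}$. By Jensen's inequality,
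\[
 \E[M(Q)^2]\preceq b_{m-1}^2\Vol(Q)^2+\sum_{k,j'}G_{kj'}^2\,\E\Big[\int_Q\Lambda_{kj'}\Big].
\]
The sum over $Q$ is $\preceq b_{m-1}^2u_mV+\Gamma$ for $m\le J$, and $\preceq b_J^2V^2+\Gamma$ for $m=J+1$. Finally,
\[
 b_{m-1}^2u_m\preceq u_m^{1-\kappa}\le\max\{1,u_Jb_J^2\}\le V^{1-\alpha_K}.
\]
By \eqref{cost}, every piece is $\preceq V^{2-\alpha_K}$. With \eqref{bias}, this completes the proof. \qed

\subsection{Theorem \ref{tmono}}

We use a weighted Mat\'ern thinning of a finite measure $\nu$ at radius $r$. Draw a Poisson process on $\Reg\times(0,\infty)$ with intensity $\nu\otimes\mathrm dt$. Keep a point $(x,t)$ if no earlier point lies within distance $r$ of $x$, and let $\nu'$ put mass $\nu(B(x,r))$ at each kept $x$. The kept points are more than $r$ apart. The Mecke formula gives $\E[\nu']=\nu$, since $\int_0^\infty me^{-mt}\dd t=1$ for $m>0$. The restrictions of $\nu'$ to cubes $Q$ of side $r$ have a dependency graph of bounded degree, and each has $O(1)$ atoms. So for $\abs\phi\le1$,
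\begin{equation}\label{thin}
 \var\Big(\int\phi\dd\nu'\Big)\lesssim\sum_Q\E[\nu'(Q)^2]\lesssim\nu(\Reg)\sup_x\nu(B(x,r)).
\end{equation}

Let $s_k=1+\kappa+\dots+\kappa^k$, $u_t=V^{s_{K-t}/s_K}$, and $r_t=u_t^{1/d}$. Put $\nu_{K+1}=F$, and for $t=K,\dots,1$ let $\nu_t$ be the thinning of $\nu_{t+1}$ at radius $r_t$. By induction, the atoms of $\nu_t$ have mass $\lesssim u_t/V$, and $\nu_t(B(x,r))\lesssim r^d/V$ for $r\ge r_t$.

Give the atoms of $\nu_K$ independent treatments $D_x\sim\mathrm{Ber}(1/2)$, and let $\bm S_t$ be the treated atoms of $\nu_t$. This design is monotone. Define $y_t(x)=(4D_x-2)\mu(x,\bm S_t)$ and $y^*(x)=(4D_x-2)\mu(x,\bm S_K\cap\{x\})$. On the atoms of $\nu_t$ we have $\abs{y_t-y^*}\lesssim u_t^{-\kappa/2}$. The estimator is
\begin{multline*}
 \int y_K\dd\nu_K+\sum_{t<K}\int(y_t-y_{t+1})\dd\nu_t\\
 =\int y^*\dd\nu_K+\int(y_1-y^*)\dd\nu_1+\sum_{t<K}\int(y_{t+1}-y^*)\dd(\nu_{t+1}-\nu_t).
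\end{multline*}
The first term on the right has mean $\theta_0$ and variance $\lesssim u_K/V$, by \eqref{thin} and the independence of the $D_x$. The square of the second is $\lesssim u_1^{-\kappa}=u_K/V$. Given $\nu_{t+1},\dots,\nu_K$ and the treatments, the $t$th summand has mean zero and, by \eqref{thin}, variance $\lesssim u_{t+1}^{-\kappa}u_t/V=u_K/V$. Since $u_K=V^{1/s_K}$, the result follows. \qed

\subsection{Theorem \ref{tvar}}

We use the units and notation of the proof of Theorem \ref{tclt}. Fix $m$. Then $n\hat\sigma=\norm{U+v+U'}_2$ for three vectors indexed by the cubes $Q$. The entry $U_Q$ is the centered sum of $Z_i^m$ over $Q$, the entry $v_Q=n\int_Q(\tau-\theta_0)\dd F$ is non-random, and $U'_Q$ is the centered sum of $Z_i-Z_i^m$ over $Q$ minus $nF(Q)(\hat\theta-\theta_0)$. Since $F(Q)\lesssim h_n^d/n$, \eqref{epsm} gives
\[
 \E[\norm{U'}_2^2]\le2\epsilon_mn+O(h_n^d),\qquad\norm v_2^2\lesssim nh_n^d .
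\]
The case $m=0$ proves the first claim.

Each $U_Q$ is a sum of finitely dependent unit-cube terms with bounded fourth moments. There are $O(n/h_n^d)$ relevant cubes $Q$, each with $O(h_n^{d-1})$ unit cubes near its boundary. Hence
\[
 \E[\norm U_2^2]=\var\Big(\sum_QU_Q\Big)+O(n/h_n),\qquad\var(\norm U_2^2)=O(nh_n^d)=o(n^2).
\]
Also $\E[\langle U,w\rangle^2]=O(h_n^d)$ for every non-random unit vector $w$. Taking $w$ parallel to $v$,
\[
 \norm{U+v}_2^2\ge\norm U_2^2-\langle U,w\rangle^2=\var\Big(\sum_QU_Q\Big)+o_p(n).
\]
By \eqref{epsm}, the standard deviation of $\sum_QU_Q$ is at least $n\sigma_n-(\epsilon_mn)^{1/2}$. Since $n\sigma_n\gtrsim n^{1/2}$, the second claim follows on letting $n\to\infty$ and then $m\to\infty$. \qed

%----------------------------------------------------------------------
\section{Auxiliary Lemmas}
%----------------------------------------------------------------------

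\begin{lemma}\label{lexp}
The sequences in \eqref{rec} satisfy the following.
\begin{enumerate}
\item[(a)] $\alpha_{k-1}\le\kappa q_k\le\kappa$ for all $k\ge1$. In particular, $\alpha_k$ is nondecreasing and at most $\min\{1,\kappa\}$.
\item[(b)] For $k\ge2$, $\alpha_k=1$ if and only if $\kappa+\alpha_{k-2}\ge2$.
\item[(c)] $\alpha_k\to\min\{1,\kappa\}$, and $\alpha_k=1$ for some $k$ if and only if $\kappa>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case $k=1$ is trivial, and $\alpha_k\le1$ always. Assume the claim for $k$. By \eqref{rec} and $q_k\le1$,
\[
 \kappa(2-\alpha_k)/\alpha_k=\kappa+(2-\alpha_{k-1}-\kappa q_k)_+\ge2-\alpha_{k-1},
\]
which says that $\alpha_k\le\kappa q_{k+1}$. For $k\ge2$, the hypothesis also gives $1/\alpha_k\le1+(1-\alpha_{k-1})/\kappa\le1/\alpha_{k-1}$. Thus $\alpha_k\ge\alpha_{k-1}$, which is also true for $k=1$, and so $q_{k+1}\le1$.

(b) This follows from $2-\alpha_{k-1}-\kappa q_k=q_k(2-\alpha_{k-2}-\kappa)$.

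(c) Let $\alpha$ be the limit. Then $q_k\to1$. If $\alpha<1$, the equality displayed above gives $\kappa(2-\alpha)/\alpha=2-\alpha$, so $\alpha=\kappa$. With (a), $\alpha=\min\{1,\kappa\}$. If $\kappa>1$, the condition in (b) eventually holds. If $\kappa\le1$, it requires $\alpha_{k-2}=1$, and so it never holds, because $\alpha_0,\alpha_1<1$.
\end{proof}

\begin{lemma}[\citealp{ross}, Theorem 3.6]\label{lstein}
Let $\xi_1,\dots,\xi_N$ have mean zero, finite fourth moments, and a dependency graph in which every neighborhood, including its center, has at most $D$ vertices. Let $\sigma^2=\var(\sum_i\xi_i)$. The Wasserstein distance between $\sum_i\xi_i/\sigma$ and $\mathcal N(0,1)$ is at most an absolute constant times
\[
 D^2\sigma^{-3}\sum_i\E\abs{\xi_i}^3+D^{3/2}\sigma^{-2}\Big(\sum_i\E[\xi_i^4]\Big)^{1/2}.
\]
\end{lemma}

\end{document}
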